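\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The classical memory cost of amplitude embedding in quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amplitude embedding stores $d$ features in about $\log_2 d$ qubits, and this compactness is the main reason for using it in variational quantum circuits. Here we determine how much of the input such a circuit can use. We consider all models that start from $k$ copies of the embedded state and call the embedding unitary $T$ further times, with arbitrary ansatz, depth, ancillas and noise. We ask for the shortest classical record of the input, made without knowledge of the model, from which the output of any one such model can be estimated within $\eps$. We prove that its length is
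\[
\Theta\!\left(d\,\log\Big(1+\frac{k+T^2}{\eps\sqrt d}\Big)\right)
\]
bits, for all $k$ and $T$ and all $\eps$ below an absolute constant. Thus a network that loads its data polylogarithmically many times uses only $\tilde O(\sqrt d)$ bits of it, and the data become incompressible at $k\approx\sqrt d$ copies or $T\approx d^{1/4}$ re-uploads. The upper bound follows from a bound on the Fourier--Hermite spectrum that holds at every parameter value. In the compressible regime it is attained, up to a logarithmic factor, by a random sample of the features. The lower bound holds against every classical encoder, even for non-negative data. As a corollary, any decision made from $k\le\sqrt d$ quantum examples, under a known distribution on $d$ points, can be made from $O(k\sqrt d)$ classical examples. The simulation behind this is optimal up to logarithmic factors.
\end{abstract}

\maketitle

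\section{Introduction}

Quantum machine learning on classical data begins with an embedding, and the embedding limits what any variational quantum circuit (VQC) can learn. For angle embedding, Fourier analysis makes this precise: the accessible spectrum grows in a known way with the number of times the data are re-uploaded \cite{SSM,reupload}. In Ref.~\cite{KSU}, Kang, Sevior and Usman began the corresponding study of amplitude embedding. Their motivation is that $d$ features occupy only $O(\log d)$ qubits, which appears essential for inputs such as images and text. For one copy of the embedded state followed by a unitary 2-design, they computed the mean and variance of the Fourier coefficients and examined the effect of noise.

Averages over a 2-design do not say what a trained model can do, nor what is gained by loading the data more than once. They therefore leave open the question behind the appeal of the embedding: how much of a $d$-dimensional input does the small register make available to the network? We measure this by the number of classical bits that can replace the input, whichever amplitude-embedded model is later applied to it.

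For a single copy, the answer is known from communication complexity. At constant accuracy, $O(\sqrt d)$ bits suffice \cite{Raz,Montanaro} and $\Omega(\sqrt d)$ are necessary \cite{GKKRW}. The dependence on the accuracy was studied in Refs.~\cite{GS,GPS}. Such a model, however, computes only a quadratic form, and any further non-linearity requires more copies or re-uploading. Applying the single-copy bound to the joint state of $k$ copies gives $d^{k/2}$, which is no better than storing the input once $k\ge2$. On the other side, the partial matching problem of Ref.~\cite{GKKRW} gives a lower bound of only $\Omega(\sqrt{kd})$. For circuits that call a phase oracle a constant number $T$ of times, about $d^{1-1/(2T)}$ input entries are sufficient \cite{AA,BGGS} and necessary \cite{BS,SSW}. One might expect the exponent to climb towards $1$ for amplitude embedding as well.

We show that it stays at $1/2$. With $k$ copies, $T$ re-uploads and accuracy $\eps$, the cost is $\Theta((k+T^2)\sqrt d/\eps)$ bits until this reaches $d$, and it grows logarithmically afterwards. To our knowledge, both the upper and the lower bound are new for growing $k$ or $T$. The upper bound also dequantizes the data access of every amplitude-embedded algorithm in the sample-and-query model of Refs.~\cite{Tang,CHM}, with no assumption of low rank.

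The paper is organized as follows. In Sec.~\ref{sec:prelim}, we define the models, their classical cost and their Fourier--Hermite spectrum. In Sec.~\ref{sec:main}, we state the main theorem. Sections~\ref{sec:spectrum} and \ref{sec:surrogates} give the spectral bound and the resulting classical estimators, Sec.~\ref{sec:masking} gives the construction for the lower bound, and Sec.~\ref{sec:examples} treats quantum examples. We discuss the scope of the results in Sec.~\ref{sec:discussion}. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line. Entropies and relative entropies are in nats.

\subsection{Variational models with amplitude embedding}

As in Ref.~\cite{KSU}, the features are real. The embedding discards their norm, so we take $x\in\R^d$ to be a unit vector and write $\ket{x}=\sum_i x_i\ket{i}$. Let $\ket{\bot}$ be one further basis state, representing an empty data register. The embedding unitary is the reflection that exchanges $\ket\bot$ and $\ket x$,
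\begin{equation}\label{eq:A}
\mathcal A(x)=I-\big(\ket x-\ket\bot\big)\big(\bra x-\bra\bot\big).
\end{equation}
A \emph{$(k,T)$-model} is a function
\begin{equation}\label{eq:model}
\begin{aligned}
f(x)&=\bra{\Psi(x)}O\ket{\Psi(x)},\\
\ket{\Psi(x)}&=W_T\mathcal A(x)\cdots W_1\mathcal A(x)W_0\ket{x}^{\otimes k}\ket{0}.
\end{aligned}
\end{equation}
Here $\ket0$ is a state of any finite number of ancillas, the $W_l$ are arbitrary unitaries independent of $x$, and $O$ is Hermitian with $\|O\|\le1$. Each call to $\mathcal A(x)$ acts on one data register and may be controlled by the others. The trainable parameters are absorbed into the $W_l$. By Stinespring dilation, so are intermediate measurements and all noise channels that do not depend on $x$. The models of Ref.~\cite{KSU} have $(k,T)=(1,0)$.

Some convention such as Eq.~\eqref{eq:A} is necessary. State preparation fixes only one column of a unitary, and the other columns could carry an unrelated embedding of $x$. An algorithm that works with every preparation unitary works in particular with Eq.~\eqref{eq:A}. Conversely, the models in our lower bound work with any preparation unitary and its inverse.

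We assume $k+T\ge1$ and write
\begin{equation}
\kappa=k+T^2,\qquad \lambda=\frac{\kappa}{\eps\sqrt d}.
\end{equation}

\subsection{Classical embeddings}

A \emph{classical embedding} of length $B$ consists of an encoder and a decoder that share a random seed. The encoder sees $x$, but not the model, and outputs a string $M\in\{0,1\}^B$. The decoder sees $M$ and a description of a $(k,T)$-model $f$, and outputs a number $\hat f$. We require
\begin{equation}
\Pr\big[\,|\hat f-f(x)|\le\eps\,\big]\ge\tfrac23
\end{equation}
for every $x$ and every $f$. The encoder and decoder are arbitrary measurable maps. The \emph{classical cost} $B(d,k,T,\eps)$ is the least possible length. Taking the median over $O(\log K)$ independent records makes the estimates correct for any $K$ fixed models at once.

\subsection{Fourier--Hermite spectrum}

Equations~\eqref{eq:A} and \eqref{eq:model} define $f$ as a real polynomial on all of $\R^d$. For a unit vector $x$, expand $f(x+\xi)=\sum_\alpha a_\alpha\xi^\alpha$ over multi-indices $\alpha$, and define the \emph{weight at level $j$} by
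\begin{equation}
\mathcal W_j(x)=\sum_{|\alpha|=j}\alpha!\,a_\alpha^2 .
\end{equation}
These are Fourier weights for the Gaussian measure. Indeed, let $F_\sigma=e^{-\sigma^2\nabla^2/2}f$ be the polynomial whose Gaussian smoothing at scale $\sigma$ is $f$. The operator $e^{-\sigma^2\nabla^2/2}$ commutes with translations and maps monomials to rescaled Hermite polynomials, so
\begin{equation}\label{eq:hermite}
F_\sigma(x+\sigma G)=\sum_\alpha a_\alpha\sigma^{|\alpha|}\mathrm{He}_\alpha(G).
\end{equation}
For a standard Gaussian vector $G$, the $\mathrm{He}_\alpha(G)$ are orthogonal with squared norms $\alpha!$. Level $j$ of Eq.~\eqref{eq:hermite} thus has squared norm $\sigma^{2j}\mathcal W_j(x)$.

\section{Results}

In this section, we first state the classical cost, and then present the ingredients of its upper and lower bounds.

\subsection{Classical cost of amplitude embedding}\label{sec:main}

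\begin{theorem}[Classical cost]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ and $d_0$ such that, for all $d\ge d_0$, all $k,T$ and all $0<\eps\le\eps_0$,
\begin{equation}
c\,d\ln(1+\lambda)\le B(d,k,T,\eps)\le C\,d\ln(1+\lambda).
\end{equation}
The lower bound holds even if the features are promised to be non-negative.

The proof is in Appendices~\ref{app:upper} and \ref{app:lower}.
\end{theorem}

For $\lambda\le1$, the theorem reads
\begin{equation}
B(d,k,T,\eps)=\Theta\!\left(\frac{(k+T^2)\sqrt d}{\eps}\right).
\end{equation}
Up to constants, each copy is worth $\sqrt d/\eps$ bits, even though the copies may be processed jointly, and $T$ coherent re-uploads are worth $T^2$ copies. At constant accuracy, the input can be compressed to $o(d)$ bits if and only if $k=o(\sqrt d)$ and $T=o(d^{1/4})$. The symmetric and non-negative domains, which differ at zero frequency \cite{KSU}, have the same cost up to constants.

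\subsection{Spectrum at every parameter value}\label{sec:spectrum}

The upper bound rests on the following estimate, which involves no average over parameters or inputs.

\begin{theorem}[Level weights]\label{thm:weights}
For every $(k,T)$-model, every unit vector $x$ and every $j\ge1$,
\begin{equation}
\mathcal W_j(x)\le\big(2k+6\sqrt\kappa\,d^{1/4}\big)^{2j}.
\end{equation}
Moreover, $\mathcal W_1(x)\le64\kappa^2$.

The proof is in Appendix~\ref{app:weights}.
\end{theorem}

For fixed $\kappa$, the weight grows only by a factor of order $\sqrt d$ per level. The reason is that a perturbation $\xi$ of the data enters the circuit only as a ket or as a bra. All kets can be moved to the start of the circuit and all bras to its end. Each term of the expansion is then a matrix element of a contraction whose rank is at most $d^{j/2}$. A perturbation of a phase oracle enters as a diagonal matrix, and cannot be moved in this way.

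\subsection{Classical estimators}\label{sec:surrogates}

An \emph{$\ell^2$-sample} of $x$ is a pair $(i,x_i)$, where $i$ is drawn with probability $x_i^2$. It costs one sample and one query in the model of Ref.~\cite{Tang}.

\begin{theorem}[Model-independent records]\label{thm:estimators}
Let $0<\eps\le1$ and
\begin{equation}\label{eq:S}
S=10^4\left(\frac{\kappa\sqrt d}{\eps}+\frac{\kappa^2}{\eps^2}\right)=10^4(\lambda+\lambda^2)\,d .
\end{equation}
For every $(k,T)$-model $f$, an unbiased estimate of $f(x)$ with variance at most $\eps^2/100$ can be computed from either of the following:

(a) the vector $x+G/\sqrt S$, where $G$ is a standard Gaussian vector;

(b) a Poisson number, with mean $S$, of independent $\ell^2$-samples of $x$.

The proof is in Appendix~\ref{app:estimators}.
\end{theorem}

For small $\lambda$, the noise in (a) is much larger than the signal, and the noisy vector can be transmitted with $O(S)$ bits by rejection sampling. This compression step follows Refs.~\cite{Raz,JRS}. Part (b) uses the subsampling idea of Refs.~\cite{AA,BGGS}. It says that a network with constant $k$ and $T$ can be evaluated from $O(\sqrt d)$ randomly chosen features, whatever its depth.

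The appearance of $T^2$ agrees with Ref.~\cite{TWZ}, where $T$ calls to a state preparation unitary are simulated to error $\eps$ with $O(T^2/\eps)$ copies. We treat the calls directly, since passing through copies would lose a factor $1/\eps$.

\subsection{Hiding a signal from classical encoders}\label{sec:masking}

For the lower bound, we build a model that knows many random linear measurements of the input to a precision $\Delta$. It subtracts the known values coherently and solves a hidden matching problem on the residuals. This takes $\kappa\approx\eps/\Delta^2$. A classical encoder does not know which measurements the model will use, and the rest of the input masks the residuals from it.

Let $N=\lfloor(d-1)/2\rfloor$, $m=4\lfloor N/8\rfloor$ and $\nu=N-m+1$. Draw independently a standard Gaussian vector $g\in\R^N$, a Haar-random orthonormal family $e_1,\dots,e_m\in\R^N$, and radii $\rho_1,\dots,\rho_m>0$ with $\nu\rho_i^2\sim\chi^2_\nu$. Put
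\begin{equation}
u_i=\rho_ie_i,\qquad t_i=\langle u_i,g\rangle .
\end{equation}
The radii ensure that, given all the other $u_j$, the vector $u_i$ has law $\mathcal N(0,I/\nu)$ on their $\nu$-dimensional orthogonal complement.

Divide $[-1,1)$ into cells of length $\Delta$, where $2/\Delta$ is an integer. If $t_i$ lies in a cell, let $y_i$ be the point that splits that cell into two parts of equal standard Gaussian measure, and set
\begin{equation}
r_i=t_i-y_i,\qquad z_i=\operatorname{sign}(r_i).
\end{equation}
Otherwise, set $y_i=*$ and $r_i=0$, and let $z_i$ be an independent uniform sign. The model will know $u=(u_i)$ and $y=(y_i)$, and its output will depend on the signs $z=(z_i)$.

\begin{theorem}[Masking]\label{thm:masking}
Let $M\in\{0,1\}^B$ be any function of $g$. For every integer $\ell$ with $2\le\ell\le\nu/32$,
\begin{equation}\label{eq:masking}
m\ln2-H(z\,|\,M,u,y)\le C\Delta^2\,\ell\,4^{B/\ell}.
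\end{equation}
The proof is in Appendix~\ref{app:masking}.
\end{theorem}

With $\ell=B$, a record of $B$ bits carries only $O(\Delta^2B)$ information about $z$. This holds even for discontinuous encoders, such as a hash of the low-order digits of $g$. Hidden matching requires $\Omega(\sqrt d)$ information about $z$, so $B=\Omega(\sqrt d/\Delta^2)=\Omega(\kappa\sqrt d/\eps)$. Taking $\ell$ proportional to $d$ gives the logarithmic regime of Theorem~\ref{thm:main}.

\subsection{Quantum and classical examples}\label{sec:examples}

Let $\mathcal D$ be a known distribution on $d$ points, and let $h$ be an unknown $\pm1$-valued function on them. A classical example is a pair $(i,h(i))$ with $i\sim\mathcal D$. A quantum example is the state $\sum_i\sqrt{\mathcal D(i)}\ket{i,h(i)}$ \cite{BJ}. The two are equivalent up to constants for distribution-free learning \cite{AdW}, but for decision problems quantum examples can be exponentially stronger \cite{AA}. Our results give the largest possible gap.

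\begin{corollary}[Value of $k$ quantum examples]\label{cor:examples}
Fix a constant $0<\eps\le\eps_0/4$, and let $k\le\sqrt d$. The acceptance probability of any quantum algorithm on $k$ quantum examples can be estimated within $\eps$, with probability $2/3$, from $O(k\sqrt d)$ classical examples. For uniform $\mathcal D$ and $\log^3d\le k\le\sqrt d$, some algorithm requires $\Omega(k\sqrt d/\log^{5/2}d)$ classical examples.

The proof is in Appendix~\ref{app:examples}.
\end{corollary}

In particular, any decision problem that needs $L\le d$ classical examples needs $\Omega(L/\sqrt d)$ quantum examples.

\section{Discussion}\label{sec:discussion}

We have determined, up to absolute constants, how many classical bits amplitude embedding is worth as a function of the dimension, the number of copies, the number of re-uploads and the accuracy. The result supports the motivation of Ref.~\cite{KSU} and also limits it. The compression is exponential, since $O(\log d)$ qubits do the work of $\sqrt d$ bits. However, no ansatz or training method gives the network access to $\Omega(d)$ bits at constant accuracy unless it loads the data $\Omega(d^{1/4})$ times. Below that scale, it cannot solve any task that is hard to solve from a small random sample of the features.

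Three restrictions should be kept in mind. First, our bounds concern information, and our decoders need not be efficient, so an advantage in running time is not excluded. Second, the upper bound concerns expectation values. For sampling and search tasks, $\Omega(d)$ bits can be necessary for a single copy \cite{Montanaro,ADGG}. Third, the upper bound allows any noise, but the models that attain it are noiseless circuits of size polynomial in $d$. It remains open how much of the cost survives for circuits of polylogarithmic size, or at a fixed noise rate per gate.

\onecolumngrid
\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

\begin{proof}
For a polynomial $P=\sum_\alpha p_\alpha\xi^\alpha$ with complex coefficients, define the norm $\|P\|^2=\sum_\alpha\alpha!\,|p_\alpha|^2$. Then $\mathcal W_j(x)=\|f_j\|^2$, where $f_j$ is the part of $f(x+\xi)$ of degree $j$ in $\xi$. If $P(\xi)$ is the contraction of a $j$-tensor $\mathcal T$ with $\xi^{\otimes j}$, then
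\begin{equation}\label{eq:fischer}
\|P\|=\sqrt{j!}\,\|\operatorname{Sym}\mathcal T\|_F\le\sqrt{j!}\,\|\mathcal T\|_F ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\medskip\noindent\textbf{Expansion.}
Let $s=\langle x,\xi\rangle$, and let $P_\perp$ project onto the orthogonal complement of $x$. Since $x+\xi=(1+s)x+P_\perp\xi$,
\begin{equation}\label{eq:copies}
(x+\xi)^{\otimes k}=\sum_{a=0}^k(1+s)^{k-a}\binom ka^{1/2}J_a\,\xi^{\otimes a}.
\end{equation}
Here $J_a=\binom ka^{-1/2}\sum_{|U|=a}V_U$, and $V_U$ applies $P_\perp^{\otimes a}$, places the result in the positions $U\subseteq\{1,\dots,k\}$, and places $x$ in the other positions. The $V_U$ are contractions with mutually orthogonal ranges, so $\|J_a\|\le1$.

Let $v=\ket x-\ket\bot$, so that $\|v\|=\sqrt2$. A call controlled by a projector $\Pi$ on the other registers, with $\Pi=I$ allowed, becomes
\begin{equation}\label{eq:calls}
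I-\Pi\otimes(v+\xi)(v+\xi)^{T}
=(I-\Pi\otimes vv^T)-\Pi\otimes\xi v^T-\Pi\otimes v\xi^T-\Pi\otimes\xi\xi^T .
\end{equation}
The first term on the right is unitary.

Substitute Eqs.~\eqref{eq:copies} and \eqref{eq:calls} into both the ket and the bra of Eq.~\eqref{eq:model}, and multiply out. Every term is a numerical coefficient, times a power $s^p$, times a product of operators of three kinds: contractions independent of $\xi$, maps that append a register containing $\xi$, and maps that remove a register by applying $\xi^T$. Call the last two kinds \emph{legs}, and suppose that the term has $a$ appending legs and $b$ removing legs.

An appended register can instead be appended at the very beginning and left idle until it is needed. A removed register can be left idle and removed at the very end. Hence the product of operators equals $(\xi^{\otimes b})^TK\xi^{\otimes a}$ for a contraction $K:(\mathbb C^d)^{\otimes a}\to(\mathbb C^d)^{\otimes b}$. This satisfies
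\begin{equation}
\|K\|_F^2\le\operatorname{rank}K\le d^{\min(a,b)}.
\end{equation}
The factor $s^p$ replaces the tensor $K$ by $x^{\otimes p}\otimes K$, which has the same Frobenius norm. By Eq.~\eqref{eq:fischer}, the term without its coefficient has norm at most $\sqrt{j!}\,\omega^{a+b}$, where $j=p+a+b$ and $\omega=d^{1/4}$. If $j=1$, then $\min(a,b)=0$ and the same bound holds with $\omega=1$.

\medskip\noindent\textbf{Summation.}
Give each factor $s$ the weight $\tau$ and each leg the weight $\omega\tau$, where $\tau$ is a formal variable. Write $\preceq$ for coefficientwise inequality, and let $\Phi(\tau)=\sum_{a\ge0}\tau^a/\sqrt{a!}$. Each of the two occurrences of Eq.~\eqref{eq:copies} contributes
\begin{equation}
\sum_a(1+\tau)^{k-a}\binom ka^{1/2}(\omega\tau)^a\preceq e^{k\tau}\,\Phi(\sqrt k\,\omega\tau).
\end{equation}
Each of the $2T$ occurrences of Eq.~\eqref{eq:calls} contributes $1+2\sqrt2\,\omega\tau+\omega^2\tau^2\preceq e^{2\sqrt2\omega\tau}$. We have $e^{\tau}\preceq\Phi(\tau)$. Since $\binom ja^{1/2}\le\binom ja$, we also have $\Phi(\beta'\tau)\Phi(\beta''\tau)\preceq\Phi((\beta'+\beta'')\tau)$ for $\beta',\beta''\ge0$. The product of all contributions is therefore $\preceq\Phi(\beta\tau)$, with
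\begin{equation}
\beta=2k+(2\sqrt k+4\sqrt2\,T)\,\omega\le2k+6\sqrt\kappa\,\omega
\end{equation}
by the Cauchy--Schwarz inequality. The triangle inequality gives $\|f_j\|\le\sqrt{j!}\cdot\beta^j/\sqrt{j!}=\beta^j$. For $j=1$, taking $\omega=1$ gives $\|f_1\|\le2k+6\sqrt\kappa\le8\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:estimators}}\label{app:estimators}

\begin{proof}
Let $\beta=2k+6\sqrt\kappa\,d^{1/4}$. Then $\beta^2\le72(\kappa^2+\kappa\sqrt d)$, so $\beta^2/S\le0.0072\,\eps$. By Theorem~\ref{thm:weights},
\begin{equation}\label{eq:V}
\mathcal V:=\sum_{j\ge1}\frac{\mathcal W_j(x)}{S^j}\le\frac{64\kappa^2}{S}+\sum_{j\ge2}(0.0072\,\eps)^j\le\frac{\eps^2}{100}.
\end{equation}

(a) Take $\sigma=S^{-1/2}$. By Eq.~\eqref{eq:hermite}, the estimate $F_\sigma(x+\sigma G)$ has mean $f(x)$ and variance $\mathcal V$. The polynomial $F_\sigma$ depends only on the model.

(b) We consider only indices with $x_i\ne0$. Under Poisson sampling, these belong to the set $\mathcal I$ of sampled indices independently, with probabilities $\pi_i=1-e^{-Sx_i^2}$. For a set $U$, let $x_U$ be $x$ with the entries outside $U$ replaced by zero. Let $\Lambda(\theta)$ be the multilinear polynomial that takes the value $f(x_U)$ at the indicator vector of each $U$. The estimate is
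\begin{equation}
\hat f=\Lambda(\theta),\qquad\theta_i=\mathbf 1[i\in\mathcal I]/\pi_i .
\end{equation}
Because $\theta$ vanishes outside $\mathcal I$, the estimate depends only on the $\pi_i$ with $i\in\mathcal I$ and the values $f(x_U)$ with $U\subseteq\mathcal I$. It can therefore be computed from the sample.

Substituting $\xi_i=-x_i(1-\theta_i)$ with $\theta_i\in\{0,1\}$ into $f(x+\xi)$ shows that
\begin{equation}
\Lambda(\theta)=\sum_U\Lambda_U\prod_{i\in U}(1-\theta_i),\qquad
\Lambda_U=\sum_{\operatorname{supp}\alpha=U}a_\alpha(-x)^\alpha .
\end{equation}
The random variables $1-\theta_i$ are independent, with mean zero and variance $(e^{Sx_i^2}-1)^{-1}$. Hence $\E\hat f=\Lambda_\emptyset=f(x)$, and
\begin{equation}
\operatorname{Var}\hat f=\sum_{U\ne\emptyset}\Lambda_U^2\prod_{i\in U}\big(e^{Sx_i^2}-1\big)^{-1}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\Lambda_U^2\le\Bigg(\sum_{\operatorname{supp}\alpha=U}\frac{\alpha!\,a_\alpha^2}{S^{|\alpha|}}\Bigg)
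\Bigg(\sum_{\operatorname{supp}\alpha=U}\frac{S^{|\alpha|}x^{2\alpha}}{\alpha!}\Bigg),
\end{equation}
and the last factor equals $\prod_{i\in U}(e^{Sx_i^2}-1)$. Summing over $U\neq\emptyset$ gives $\operatorname{Var}\hat f\le\mathcal V$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Both directions of the theorem use a standard truncation argument \cite{JRS}.

\begin{lemma}[Truncation]\label{lem:trunc}
If $\KL(P\|Q)\le D$, then $P$ is within total variation distance $0.01$ of a distribution $P'$ with $dP'/dQ\le2e^{100(D+1)}$.
\end{lemma}

\begin{proof}
Since $-p\ln p\le1$, the positive part of $\ln(dP/dQ)$ has mean at most $D+1$ under $P$. By Markov's inequality, it exceeds $100(D+1)$ with probability at most $0.01$. Let $P'$ be $P$ conditioned on the complementary event.
\end{proof}

\begin{proof}[Proof of the upper bound]
Take $S$ from Eq.~\eqref{eq:S}, and let $P_x=\mathcal N(x,I/S)$ and $Q=\mathcal N(0,(1/S+1/d)I)$. For every unit vector $x$,
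\begin{equation}
D:=\KL(P_x\|Q)=\frac d2\ln\Big(1+\frac Sd\Big)\le Cd\ln(1+\lambda).
\end{equation}
Let $P'_x$ be given by Lemma~\ref{lem:trunc}, and put $Z=2e^{100(D+1)}$. The shared seed lists $\lceil5Z\rceil$ independent samples from $Q$. The encoder accepts each with probability $Z^{-1}dP'_x/dQ$ and records the index of the first accepted one. Some sample is accepted with probability at least $1-e^{-5}$, and it then has law $P'_x$.

The decoder applies Theorem~\ref{thm:estimators}(a) to that sample. By Chebyshev's inequality, its error exceeds $\eps$ with probability at most $0.01+0.01+e^{-5}<1/3$. The index has $O(D+1)$ bits. This is $O(d\ln(1+\lambda))$, because $\lambda\ge d^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:masking}}\label{app:masking}

Let $\varphi$ be the standard Gaussian density on $\R$. For a twice continuously differentiable probability density $p$, write
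\begin{equation}
\eta(p)=\max_{j\in\{0,1,2\}}\big\|(p-\varphi)^{(j)}\big\|_\infty .
\end{equation}
We first show that a random marginal of any large set is close to Gaussian in this strong sense. The use of two independent points goes back to the study of random projections in Ref.~\cite{DF}. A related reduction from a random subspace to one random direction appears in Ref.~\cite{KR}.

\begin{lemma}[Random marginals are smooth]\label{lem:marginal}
Let $A\subseteq\R^\nu$ have standard Gaussian measure $\mu>0$, and let $g$ be a standard Gaussian vector conditioned on $A$. Let $u\sim\mathcal N(0,I/\nu)$. For almost every $u$, the law of $\langle u,g\rangle$ has a twice continuously differentiable density $p_u$, and for every integer $2\le\ell\le\nu/32$,
\begin{equation}
\E_u\,\eta(p_u)^2\le C\,\frac\ell\nu\,\mu^{-2/\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_u(s)=\E_ge^{is\langle u,g\rangle}-e^{-s^2/2}$. Whenever the right side below is finite, Fourier inversion and the Cauchy--Schwarz inequality show that $p_u$ exists, is twice continuously differentiable, and satisfies
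\begin{equation}\label{eq:sobolev}
\eta(p_u)^2\le\Big(\int(1+s^2)|\psi_u(s)|\,ds\Big)^2\le C\int(1+s^6)|\psi_u(s)|^2ds .
\end{equation}
Let $g'$ be an independent copy of $g$, and put
\begin{equation}
X=\frac{\|g-g'\|^2}{2\nu},\qquad Y=\frac12+\frac{\|g\|^2}{2\nu},\qquad Y'=\frac12+\frac{\|g'\|^2}{2\nu}.
\end{equation}
Since $\E_ue^{is\langle u,w\rangle}=e^{-s^2\|w\|^2/(2\nu)}$,
\begin{equation}
\E_u|\psi_u(s)|^2=\E\big[e^{-s^2X}-e^{-s^2Y}-e^{-s^2Y'}+e^{-s^2}\big].
\end{equation}
For $j\in\{0,3\}$ and $a=j+\frac12$, integration over $s$ gives
\begin{equation}\label{eq:powers}
\E_u\int s^{2j}|\psi_u(s)|^2ds=\Gamma(a)\,\E\big[X^{-a}-Y^{-a}-Y'^{-a}+1\big].
\end{equation}
Write $X^{-a}=1-a(X-1)+R(X)$. By convexity, $R\ge0$. Also $R(X)\le C(X-1)^2(1+X^{-4})$. This follows from Taylor's theorem when $X\ge\frac12$, and from $R(X)\le X^{-4}$ when $X<\frac12$. The constant terms in Eq.~\eqref{eq:powers} cancel, and the linear terms combine through
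\begin{equation}
(X-1)-(Y-1)-(Y'-1)=-\langle g,g'\rangle/\nu .
\end{equation}
Dropping $-R(Y)-R(Y')$, we bound Eq.~\eqref{eq:powers} by
\begin{equation}\label{eq:twoterms}
\Gamma(a)\Big(\frac a\nu\|\E g\|^2+\E R(X)\Big).
\end{equation}

Let $\|\cdot\|_q$ denote the $L^q$ norm under the \emph{unconditioned} Gaussian measure. By H\"older's inequality, the mean of a non-negative function $F$ conditioned on an event of measure $\mu$ is at most $\mu^{-1/\ell}\|F\|_\ell$. Applied to the absolute value of a linear functional, this gives $\|\E g\|^2\le\ell\mu^{-2/\ell}$. Applied to the event $A\times A$, it gives
\begin{equation}
\E R(X)\le C\mu^{-2/\ell}\,\|X-1\|_{4\ell}^2\,\big(1+\|X^{-1}\|_{8\ell}^4\big).
\end{equation}
Without conditioning, $\nu X\sim\chi^2_\nu$. Hence $\|X-1\|_{4\ell}^2\le C\ell/\nu$ by Bernstein's inequality. For an integer $q\le\nu/4$, the $q$th moment of $X^{-1}$ is $\prod_{i=1}^q\nu/(\nu-2i)\le2^q$, so $\|X^{-1}\|_{8\ell}\le2$. Thus Eq.~\eqref{eq:twoterms} is at most $C(\ell/\nu)\mu^{-2/\ell}$, and Eq.~\eqref{eq:sobolev} completes the proof.
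\end{proof}

Next we show that a smooth density says little about which side of its cell a point lies on. Some care is needed because the density may vanish.

\begin{lemma}[One residual sign]\label{lem:sign}
Let $t$ have a twice continuously differentiable density $p$, and let $(y,z)$ be obtained from $t$ as in Sec.~\ref{sec:masking}. Then $\ln2-H(z\,|\,y)\le C\Delta^2\eta(p)^2$.
\end{lemma}

\begin{proof}
We may assume that $\eta(p)$ is finite. Let $q=p/\varphi\ge0$. On $[-2,2]$, each of $|q-1|$, $|q'|$ and $|q''|$ is at most $\zeta:=C\eta(p)$. We claim that
\begin{equation}\label{eq:glaeser}
q'(t)^2\le4\zeta^2q(t)\qquad\text{for }|t|\le1.
\end{equation}
If $\zeta\le\frac12$, this follows from $q\ge\frac12$. If $\zeta>\frac12$, we use Glaeser's argument \cite{Glaeser}. The step $\delta=-q'(t)/\zeta$ has $|\delta|\le1$, so
\begin{equation}
0\le q(t+\delta)\le q(t)+q'(t)\delta+\tfrac12\zeta\delta^2=q(t)-\frac{q'(t)^2}{2\zeta}.
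\end{equation}
Since $2\zeta\le4\zeta^2$, this proves Eq.~\eqref{eq:glaeser}. It follows that $\sqrt q$ is $\zeta$-Lipschitz on $[-1,1]$.

Consider a cell of standard Gaussian measure $\gamma$, and let $p_+$ and $p_-$ be the probabilities that $t$ lies in its two parts. Each part has Gaussian measure $\gamma/2$. By the mean value theorem, $p_\pm=q(t_\pm)\gamma/2$ for some points $t_\pm$ in the closure of the cell. Relative entropy is at most $\chi^2$-divergence, so the cell contributes to $\ln2-H(z\,|\,y)$ at most
\begin{equation}
\frac{(p_+-p_-)^2}{p_++p_-}\le2\big(\sqrt{p_+}-\sqrt{p_-}\big)^2
=\gamma\Big(\sqrt{q(t_+)}-\sqrt{q(t_-)}\Big)^2\le\gamma\zeta^2\Delta^2 .
\end{equation}
Cells of probability zero and the outcome $y=*$ contribute nothing. The measures $\gamma$ sum to at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:masking}]
Write $t_{-i}=(t_j)_{j\ne i}$ and $u_{-i}=(u_j)_{j\ne i}$. The pairs $(y_j,z_j)$ with $j\ne i$ are determined by $t_{-i}$ and independent coins. Since conditioning does not increase entropy,
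\begin{equation}\label{eq:chain}
H(z\,|\,M,u,y)=\sum_{i=1}^mH(z_i\,|\,M,u,y,z_1,\dots,z_{i-1})\ge\sum_{i=1}^mH(z_i\,|\,M,u,t_{-i},y_i).
\end{equation}
Fix $i$ and condition on $(u_{-i},t_{-i})$. This fixes the projection of $g$ onto the span of $u_{-i}$. The remaining component $g^\perp$ is standard Gaussian on the $\nu$-dimensional complement. On that space, $u_i\sim\mathcal N(0,I/\nu)$ is independent of $g^\perp$, and $t_i=\langle u_i,g^\perp\rangle$.

Now condition also on the value of $M$. This restricts $g^\perp$ to a set whose Gaussian measure $\mu_M$ is the conditional probability of that value. It changes neither the law of $u_i$ nor its independence from $g^\perp$. We may therefore apply Lemma~\ref{lem:sign} for each $u_i$, and average over $u_i$ with Lemma~\ref{lem:marginal}. There are at most $2^B$ values of $M$, so concavity gives $\sum_M\mu_M^{1-2/\ell}\le4^{B/\ell}$, where the sum runs over values with $\mu_M>0$. Averaging over $M$ and then over $(u_{-i},t_{-i})$, we obtain
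\begin{equation}
\ln2-H(z_i\,|\,M,u,t_{-i},y_i)\le C\Delta^2\frac\ell\nu\,4^{B/\ell}.
\end{equation}
Summing over $i$ and using Eq.~\eqref{eq:chain} and $m\le\nu$ proves the theorem.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

Let $\mathcal M$ be a uniformly random sequence of $m/4$ disjoint pairs from $\{1,\dots,m\}$. For $z\in\{\pm1\}^m$, write $z_{\mathcal M}=(z_iz_j)_{(i,j)\in\mathcal M}$. We use the main technical theorem of Gavinsky, Kempe, Kerenidis, Raz and de Wolf, with their parameter $\alpha$ set to $1/4$.

\begin{lemma}[Hidden matching \cite{GKKRW}]\label{lem:matching}
There is $c_0>0$ with the following property. If $1\le a\le c_0\sqrt m$ and $z$ is uniform on a subset of $\{\pm1\}^m$ of size at least $2^{m-a}$, then the total variation distance between the law of $z_{\mathcal M}$ and the uniform law, averaged over $\mathcal M$, is at most $0.01$.
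\end{lemma}

For integer $a$, the conclusion extends to every law whose point probabilities are at most $2^{a-m}$, since such a law is a mixture of uniform laws on sets of size $2^{m-a}$.

\begin{proof}[Proof of the lower bound]
We use the random variables of Sec.~\ref{sec:masking}, with a cell length satisfying $\kappa\Delta^2\le1$ to be fixed below. Draw $\mathcal M$ and a uniform sign $b$ independently of them, and set $w=b\,z_{\mathcal M}$. The input will depend only on $g$, and the model only on $(u,y,\mathcal M,w)$.

\medskip\noindent\textbf{The input.}
Let $g^+$ and $g^-$ be the entrywise positive and negative parts of $g$, so that $g=g^+-g^-$. Put
\begin{equation}
x=\frac{(\sqrt N,\,g^+,\,g^-)}{\sqrt{N+\|g\|^2}},
\end{equation}
padded with a zero if necessary. This is a non-negative unit vector in $\R^d$.

\medskip\noindent\textbf{The model.}
If some $\rho_i>2$, take $f=0$. Otherwise, define a linear map $K:\R^d\to\R^m$, which ignores the padding, by
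\begin{equation}
\big(K(v_0,v',v'')\big)_i=\frac13\Big(\langle u_i,v'-v''\rangle-\frac{y_iv_0}{\sqrt N}\Big)\quad\text{if }y_i\ne*,
\end{equation}
with zero $i$th row if $y_i=*$. The $u_i$ are orthogonal with norms at most $2$, and $|y_i|\le1$. Hence $\|K\|^2\le(8+m/N)/9\le1$, so $K$ is a valid Kraus operator. By construction,
\begin{equation}
Kx=\frac{r}{3\sqrt{N+\|g\|^2}},\qquad s:=\|Kx\|^2\le\frac{m\Delta^2}{9N}\le\frac1\kappa .
\end{equation}
The model tries to prepare the state $r/\|r\|$ in one of two ways.

If $k\ge\kappa/2$, it applies to each copy a measurement whose success operator is $K$, and keeps the first success. It succeeds with probability $1-(1-s)^k\ge ks/2$.

Otherwise $T^2\ge\kappa/2$. Let $T'\ge T/2$ be the largest odd integer not exceeding $T$, and let $\vartheta=\arcsin\sqrt s$. The model runs amplitude amplification \cite{BHMT} on $\mathcal A(x)$ followed by a unitary dilation of $K$, using $T'$ calls. It succeeds with probability $\sin^2(T'\vartheta)$. Since $T'\vartheta\le\frac\pi2T\sqrt s\le\frac\pi2$, this probability is at least $(2T'\vartheta/\pi)^2\ge T^2s/\pi^2$.

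In both cases, the success probability is at least $\kappa s/20$. On failure the model outputs $0$. On success it measures
\begin{equation}
O_w=\sum_{(i,j)\in\mathcal M}w_{ij}\big(\ket i\bra j+\ket j\bra i\big),
\end{equation}
which has norm one. Since $w_{ij}r_ir_j=b|r_ir_j|$, the resulting $(k,T)$-model satisfies
\begin{equation}\label{eq:bias}
b\,f(x)\ge\frac{\kappa}{90\,(N+\|g\|^2)}\sum_{(i,j)\in\mathcal M}|r_ir_j| .
\end{equation}

The $t_i$ are independent, each being $\rho_i$ times an independent standard Gaussian variable. For large $d$, we have $\rho_i\in[\frac12,2]$ with probability at least $\frac12$, so the density of $t_i$ is at least an absolute constant on $[-1,1]$. Thus $\E|r_i|\ge c\Delta$, while $|r_i|\le\Delta$ always. By Hoeffding's inequality and $\chi^2$ tail bounds, the following hold together with probability at least $0.99$ for large $d$: all $\rho_i\le2$, $\|g\|^2\le2N$, and the sum in Eq.~\eqref{eq:bias} is at least $cm\Delta^2$. On this event,
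\begin{equation}
b\,f(x)\ge c_1\kappa\Delta^2 .
\end{equation}
We may assume $c_1\le1$. Set $\eps_0=c_1/8$, $\Delta_0=\sqrt{2\eps/(c_1\kappa)}$ and $\Delta=2/\lfloor2/\Delta_0\rfloor$. For $\eps\le\eps_0$, we have $\Delta_0\le\Delta\le2\Delta_0$. Hence $\kappa\Delta^2\le1$, as required, and $b\,f(x)\ge2\eps$ with probability at least $0.99$.

\medskip\noindent\textbf{A classical embedding must reveal the signs.}
Take a classical embedding of length $B$. The sign of its estimate equals $b$ with probability at least $0.99\cdot\frac23=0.66$. Fix a value of the seed for which this still holds. Then $M$ is a function of $g$, and $b$ can be guessed with probability $0.66$ from $(M,u,y,\mathcal M,w)$.

Let $D=m\ln2-H(z\,|\,M,u,y)$. This is the mean relative entropy of the conditional law of $z$ from the uniform law. We claim that $D\ge c_2\sqrt m$ for a small constant $c_2$ and large $d$. Suppose not. With probability at least $0.99$ over $(M,u,y)$, the conditional law has relative entropy at most $100c_2\sqrt m$. By Lemma~\ref{lem:trunc}, it is then within $0.01$ of a law with point probabilities at most $2^{a-m}$, for an integer $1\le a\le c_0\sqrt m$.

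The matching is independent of $(M,u,y,z)$, so Lemma~\ref{lem:matching} applies. For either value of $b$, the law of $(M,u,y,\mathcal M,w)$ is therefore within $0.03$ of the law in which $w$ is replaced by an independent uniform string. Then $b$ can be guessed with probability at most $0.53$, a contradiction.

\medskip\noindent\textbf{Conclusion.}
We combine $D\ge c_2\sqrt m$ with Theorem~\ref{thm:masking} and $\Delta^2\le8\eps/(c_1\kappa)$. For every integer $2\le\ell\le\nu/32$,
\begin{equation}
\ell\,4^{B/\ell}\ge c_3\frac{\kappa\sqrt d}{\eps}=c_3\lambda d,
\qquad\text{that is,}\qquad B\ge\ell\log_4\frac{c_3\lambda d}{\ell}.
\end{equation}
Choose $\ell=\lfloor\min\{c_3\lambda d/4,\ \nu/32\}\rfloor$. This is at least $2$ for large $d$, because $\lambda d\ge\sqrt d$. If the first entry attains the minimum, then $B\ge\ell\ge c\lambda d\ge cd\ln(1+\lambda)$. Otherwise $cd\le\ell\le d$, and
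\begin{equation}
B\ge cd\log_4\max\{4,\,c_3\lambda\}\ge c'd\ln(1+\lambda)
\end{equation}
for an absolute constant $c'>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

\begin{proof}
A quantum example is the amplitude embedding of the unit vector in $\R^{2d}$ with entries $x_{(i,s)}=\sqrt{\mathcal D(i)}\,\mathbf 1[s=h(i)]$. An acceptance probability is a $(k,0)$-model of this vector. Since $\mathcal D$ is known, a classical example supplies an $\ell^2$-sample. For constant $\eps$ and $k\le\sqrt d$, Theorem~\ref{thm:estimators}(b) applies with $S=O(k\sqrt d)$. The Poisson count exceeds $2S$ with probability at most $1/S$, so $2S$ examples suffice.

For the converse, suppose that $n$ uniform classical examples suffice for every algorithm on $k$ quantum examples. Let $L=\lceil2\log_2d\rceil$ and $d'=\lfloor d/L\rfloor$. We build a classical embedding of length $O(n)$ in dimension $d'$.

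Given a unit vector $x\in\R^{d'}$, use the seed to draw a Haar-random orthogonal matrix $U$. With probability $1-o(1)$, all entries of $Ux$ are at most $R=3\sqrt{(\ln d')/d'}$ in absolute value. The encoder can then choose signs $h(i,j)$ such that
\begin{equation}
\tilde x_i:=R\sum_{j=1}^L2^{-j}h(i,j)\qquad\text{satisfies}\qquad|\tilde x_i-(Ux)_i|\le R\,2^{-L}.
\end{equation}
In particular, $\|\tilde x-Ux\|=o(1/d)$. Regard $h$ as a function on $d$ points by setting it to $1$ on the unused ones. The encoder records the values of $h$ at $n$ uniform points drawn from the seed, which takes $n$ bits.

The map $\ket{i,j,s}\mapsto s\,2^{-j}\ket i$, extended by zero on the unused points, is a contraction. It sends a quantum example for $h$ to $\tilde x/(R\sqrt d)$, whose squared norm is $\Theta(1/\log^2d)$. Since $k\ge\log^3d$, the $k$ quantum examples yield $k'=\lfloor ck/\log^2d\rfloor$ copies of $\tilde x/\|\tilde x\|$ with probability $1-o(1)$. After applying $U^{-1}$ to each, their joint state is within $o(1)$ of $\ket x^{\otimes k'}$.

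Hence, for every $(k',0)$-model $f$, there is an algorithm on $k$ quantum examples, depending only on $f$ and $U$, that accepts with probability $(1+f(x))/2+o(1)$. The decoder estimates this probability within $\eps_0/4$ from the $n$ recorded examples, and so estimates $f(x)$ within $\eps_0$. It succeeds with probability $2/3-o(1)$, and a median over a constant number of independent records raises this to $2/3$. Since $k'\le\sqrt{d'}$, Theorem~\ref{thm:main} gives
\begin{equation}
n=\Omega\big(k'\sqrt{d'}\big)=\Omega\big(k\sqrt d/\log^{5/2}d\big).
\end{equation}
\end{proof}

\twocolumngrid
\end{document}
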